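\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}

\title{A Short Proof of Fast Rates for\\ Nonstationary Weighted Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brock and Nagler proved a fast-rate oracle inequality for weighted empirical risk minimization with nonstationary mixing data, uniformly over a class of weights. Their argument peels over weight-dependent shells and covers a localized class in each shell. We give a self-contained proof that needs neither peeling nor localized covers. After one normalization of the loss differences, a single Chernoff bound over a fixed net controls all scales, and the theorem follows by factoring a difference of squares. The rate conditions are unchanged, the constants are explicit, and the confidence factor improves. We also show that the comparison of the two error measures in the original statement needs a qualification, which leaves the rates intact.
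\end{abstract}

\section{Introduction}

When the distribution of a time series $X_1,\dots,X_n$ changes, old observations may say little about the next one. Weighted empirical risk minimization (ERM) discounts them. Given a loss $L$ and weights $w\in\mathbb R^n$, it selects
\[
\hat h_w\in\operatorname*{arg\,min}_{h\in\Hcal_w}R_n^w(h),
\qquad R_n^w(h)=\sum_{t=1}^n w_tL(X_t,h).
\]
Its target is a minimizer $h_w^*$ of $R^w(h)=\E R_n^w(h)$ over all measurable functions. Since $w$ is usually tuned on the data, a useful guarantee must cover a whole class $\Wcal$ of weights at once.

The main theorem of \citet{BNa} is such a guarantee. With probability at least $1-2\delta$,
\[
R^w(\hat h_w)-R^w(h_w^*)\lesssim r(\|w\|_2)^2\log^2(1/\delta)
\qquad\text{for all }w\in\Wcal,
\]
where the rate $r$ reflects the effective sample size, the covering numbers and the dependence. This note proves that theorem by a shorter route.

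\subsection*{Contributions}

\paragraph{A proof without peeling.}
The original proof uses six auxiliary lemmas. It splits the excess risk into dyadic shells, covers the localized pairs of hypotheses in each shell, and sums Bernstein bounds over the shells in three regimes. Our proof of Theorem~\ref{thm:main} uses one elementary lemma and three steps:
\begin{itemize}
\item \emph{Normalize:} divide the loss difference of two hypotheses by $r$ plus their distance, and take one union bound over a net.
\item \emph{Round:} pass from the net to all weights and hypotheses by bilinearity.
\item \emph{Divide:} cancel a common factor in the basic inequality for ERM.
\end{itemize}
No coupling theorem is used, and the only tail inequality is Markov's.

\paragraph{A sharper statement.}
We obtain an oracle inequality with leading constant one for the square root of the excess risk. The factor $\log^2(1/\delta)$ becomes $(1+\log(1/\delta)/K_*)^2$, where $K_*\ge4$ is the infimum of the complexity terms, and $r$ need not be monotone. Section~\ref{sec:norms} explains what is needed to pass from excess risk to $L_2$ error.

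\subsection*{Related work}

The theorem, its assumptions and the covering radii are due to \citet{BNa}. We also keep their division of labor between the mixing coefficients: $\beta$ separates the blocks and $\rho$ bounds the variance inside a block. The blocking argument is classical; see \citet{Yu}. The follow-up paper \citet{BNb} proves a version centered at the best hypothesis in the class, using the same peeling argument. We know of no other proof of the theorem.

Normalizing an empirical process is a standard device. Closest to our argument are \citet[Corollary~2.1 and Lemma~4.1]{MvdG}. For independent data and a finite class, they divide loss differences by a distance truncated from below and derive an oracle inequality for the square root of the excess risk. \citet{SC} and \citet{HS} control related ratios over sup-norm nets for stationary mixing processes. \citet{Ziemann} use chaining to show, for stationary data and square loss, that a comparison of norms on the class moves the block length into a higher-order term. What we add is the observation that one normalization handles the variance and both envelope bounds in the rate condition of \citet{BNa} together.

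\section{Setup and notation}

We work in the setting of \citet{BNa}. Let $P_t$ be the law of $X_t$. Each $w\in\Wcal\subset\mathbb R^n$ has entries summing to one. Entries may be negative, but $P_w=\sum_tw_tP_t$ must be a probability measure. The minimizers $\hat h_w$ and $h_w^*$ are assumed to exist. Write $L_h=L(\cdot,h)$ and $\|w\|=\|w\|_2$, and put
\begin{gather*}
\Ecal_w(h)=R^w(h)-R^w(h_w^*),\qquad
\Delta_w=\inf_{h\in\Hcal_w}\|h-h_w^*\|_\infty,\\
\Hcal=\bigcup_{w\in\Wcal}\Hcal_w,\qquad
\Hcal_w(\epsilon)=\bigcup_{v\in\Wcal:\,\|v-w\|_1\le\epsilon}\Hcal_v.
\end{gather*}
With $\Pcal=\{P_1,\dots,P_{n+1}\}\cup\{P_w:w\in\Wcal\}$, define
\[
\|f\|_{L_2(\Pcal)}=\sup_{P\in\Pcal}\|f\|_{L_2(P)},\qquad
d(h,g)=\inf_{P\in\Pcal}\|h-g\|_{L_2(P)}.
\]

\begin{definition}[$\beta$-mixing]
The coefficient $\beta(k)$ is the supremum over $t$ of the total variation distance $\sup_A|\mu(A)-\nu(A)|$ between the joint law $\mu$ of $(X_j)_{j\le t}$ and $(X_j)_{j\ge t+k}$ and the product $\nu$ of their laws.
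\end{definition}

This agrees with the definition by finite partitions, because finite unions of rectangles form an algebra generating the product $\sigma$-field.

\begin{definition}[$\rho$-mixing]
For $k\ge1$, the coefficient $\rho(k)$ is the supremum of $|\mathrm{Corr}(f(X_t),g(X_{t+k}))|$ over all $t,f,g$ for which the correlation exists. Set $\rho(0)=1$ and $K_\rho=1+2\sum_{k\ge1}\rho(k)$.
\end{definition}

Finally, $N_1(\epsilon,\Wcal)$ is the least size of an $\epsilon$-net $V\subset\Wcal$ for $\|\cdot\|_1$, and $N_\infty(\epsilon,\cdot)$ is the covering number for $\|\cdot\|_\infty$.

\section{Fast rates for the learning error}

\subsection{Assumptions}

The five assumptions are those of \citet{BNa}, with the same numbering.
\begin{itemize}
\item[\textbf{(A1)}] For $h\in\Hcal$ and $P\in\Pcal$, we have $\E_P[L_h-L_{h_P^*}]\le C_L\|h-h_P^*\|_{L_2(P)}^2$. Here $h_P^*$ minimizes the risk under $P$, and $h_{P_w}^*=h_w^*$.
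\item[\textbf{(A2)}] For $h,g\in\Hcal$, we have $\|h-g\|_{L_2(\Pcal)}\le C_\Pcal\,d(h,g)$.
\item[\textbf{(A3)}] For $w\in\Wcal$, $\epsilon>0$ and $h,g\in\Hcal_w(\epsilon)$, we have $C_{w,\infty}(\epsilon)\|h-g\|_\infty\le d(h,g)$, where $C_{w,\infty}(\epsilon)\ge0$.
\item[\textbf{(A4)}] For $w\in\Wcal$ and $h\in\Hcal_w$, we have $\|h-h_w^*\|_{L_2(P_w)}^2\le\Ecal_w(h)$.
\item[\textbf{(A5)}] Pointwise, $|L_h|\le1$ and $|L_h-L_g|\le|h-g|$. The members of $\Hcal$ and the functions $h_w^*$ are bounded by one.
\end{itemize}
We take $1\le C_L,C_\Pcal<\infty$, as the original proof does implicitly. This excludes only degenerate cases: if either constant is below one, the assumptions force $\Ecal_w$ to be constant on $\Hcal_w$.

\subsection{Main result}

Let $\delta\in(0,1/2]$ and $K\in(0,\infty)$. The original theorem involves the quantities
\begin{gather*}
C_1=\sup_{w\in\Wcal}\|w\|_1,\qquad
C_\Wcal=\inf_{w\in\Wcal}\|w\|,\qquad
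B_\Wcal=\sup_{w\in\Wcal}\frac{\|w\|_\infty}{\|w\|^2},\\
\epsilon_\Wcal=\min\Big\{\frac{C_\Wcal^3}{64(1+C_\Wcal+C_1K)},\frac{C_\Wcal}{64(1+K)}\Big\},\qquad
\epsilon_w=\frac{\|w\|^2}{32C_1},\\
m_\beta=\min\Big\{m\in\mathbb N:\frac nm\beta(m)\le\delta\Big\},\qquad
K_w=4+\log\big(N_1(\epsilon_\Wcal,\Wcal)\,N_\infty(\epsilon_w,\Hcal_w(\epsilon_\Wcal))^2\big).
\end{gather*}
We add $K_*=\inf_{w\in\Wcal}K_w\ge4$ and the confidence factor
\[
\tau=8+\frac{4\log(1/\delta)}{K_*}\le13\log(1/\delta).
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A5)}. Let $r\colon[C_\Wcal,C_1]\to[0,\infty)$ be $K$-Lipschitz, and write $r_w=r(\|w\|)$. Suppose that every $w\in\Wcal$ satisfies
\begin{align}
r_w^2&\ge K_w\|w\|^2\Big(C_\Pcal^2K_\rho+m_\beta B_\Wcal\min\big\{2,\,C_\Pcal C_{w,\infty}(\epsilon_\Wcal)^{-1}r_w\big\}\Big),\label{eq:rate}\\
r_w^2&\ge4C_L\Delta_w^2,\label{eq:approx}
\end{align}
where $0^{-1}=\infty$. Then, on an event of probability at least $1-2\delta$, every $w\in\Wcal$ satisfies
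\begin{align}
\Ecal_w(\hat h_w)^{1/2}&\le\inf_{g\in\Hcal_w}\Ecal_w(g)^{1/2}+4\tau r_w\le5\tau r_w,\label{eq:risk}\\
\|\hat h_w-h_w^*\|_{L_2(\Pcal)}&\le C_\Pcal\big(\Ecal_w(\hat h_w)^{1/2}+2\Delta_w\big)\le5C_\Pcal\tau r_w.\label{eq:norm}
\end{align}
The term $2\Delta_w$ can be deleted if \textup{(A2)} also holds for the pairs $(h,h_w^*)$ with $h\in\Hcal_w$.
\end{theorem}

Squaring gives the rate $r(\|w\|)^2\log^2(1/\delta)$ of \citet{BNa} for both error measures. For $\delta\ge e^{-K_*}$ we have $\tau\le12$, so the logarithmic factor disappears.

\paragraph{Proof idea.}
The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:proof}. For $h,g\in\Hcal_w(\epsilon_\Wcal)$, consider
\[
f=\frac{L_h-L_g}{r_w+d(h,g)}.
\]
However far apart $h$ and $g$ are, $f$ has $L_2(\Pcal)$ norm at most $C_\Pcal$ and sup-norm at most $\min\{2/r_w,C_{w,\infty}(\epsilon_\Wcal)^{-1}\}$. These two bounds match the two summands in~\eqref{eq:rate}. One exponential moment estimate therefore serves every pair, and there is no need to sort pairs by distance. For $a=\Ecal_w(\hat h_w)^{1/2}$ and $b=\Ecal_w(g)^{1/2}$ with $g\in\Hcal_w$, it leads to $a^2-b^2\le2\tau r_w(r_w+a+b)$. It remains to divide by $a+b$.

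\begin{remark}
The first inequality in~\eqref{eq:risk} uses neither (A1) nor~\eqref{eq:approx}, and it uses $h_w^*$ only through (A4). Suppose that (A4) holds instead with $h_w^*$ replaced by a minimizer $\bar h_w$ of $R^w$ over $\Hcal_w$. The same proof then gives $\|\hat h_w-\bar h_w\|_{L_2(\Pcal)}\le4C_\Pcal\tau r_w$, a bound of the kind in \citet[Theorem~3.2]{BNb}.
\end{remark}

\subsection{Comparing the two error measures}\label{sec:norms}

\citet{BNa} write their conclusion as the chain
\[
\|\hat h_w-h_w^*\|_{L_2(\Pcal)}^2\lesssim\Ecal_w(\hat h_w)\lesssim r_w^2\log^2(1/\delta).
\]
Their proof concerns the second link, which~\eqref{eq:risk} gives with a numerical constant. The first link tacitly applies (A2) to $h_w^*$, which need not belong to $\Hcal$. When this is allowed, the last sentence of Theorem~\ref{thm:main} gives that link with constant $C_\Pcal^2$. When it is not, \eqref{eq:norm} still bounds the left end of the chain by the right end, again with a factor $C_\Pcal^2$. The next example shows that neither qualification can be removed.

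\begin{example}
Fix $\eta\in(0,1/4]$. Let the $X_t\in\{0,1\}$ be independent, with $\mathbb P(X_t=1)=\eta^2$ for $t\le n$ and $X_{n+1}=1$. Let $\Wcal$ contain only the uniform weight, and let $L(x,h)=\min\{h(x)^2,1/4\}$. Then $h_w^*=0$ and $K_\rho=m_\beta=B_\Wcal=1$. The function $g(x)=x/2$ satisfies
\[
\Ecal_w(g)=\eta^2/4,\qquad\|g-h_w^*\|_{L_2(\Pcal)}=1/2.
\]
For both classes below, (A1) and (A3)--(A5) hold with $C_L=1$ and $C_{w,\infty}=0$. The rate $r(u)=2\Delta_w+Ku$ is admissible with $K^2=(4+\log4)(C_\Pcal^2+2)$.
\begin{itemize}
\item[(i)] For $\Hcal=\{g\}$, (A2) holds with $C_\Pcal=1$. The ratio of $\|\hat h_w-h_w^*\|_{L_2(\Pcal)}^2$ to $\Ecal_w(\hat h_w)$ is $\eta^{-2}$, which is unbounded. So the first link can fail under (A1)--(A5) alone.
\item[(ii)] Let $\Hcal$ consist of $g$ and the constant $\eta$. Since $\eta\le|g-\eta|\le1/2$, (A2) holds with $C_\Pcal=1/(2\eta)$, and $\Delta_w=\eta$. The constant has risk $\eta^2>\eta^2/4$, so $\mathbb P(\hat h_w=g)\to1$ as $n\to\infty$. Also $r_w\to2\eta$. Hence $\|\hat h_w-h_w^*\|_{L_2(\Pcal)}/r_w\to C_\Pcal/2$ in probability, and the factor $C_\Pcal$ in~\eqref{eq:norm} is necessary.
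\end{itemize}
\end{example}

\section{Discussion}

The proof separates the roles of the assumptions. Mixing enters only through Lemma~\ref{lem:blocks}. The norm comparisons (A2) and (A3) bound the variance and the envelope of the normalized losses. The Lipschitz property of $r$ is used once, to compare a weight with its net point, and (A4) is needed only after all probability estimates are complete. As in the original theorem, complexity is measured by covering numbers at a single fine scale, which costs a logarithmic factor for parametric classes. We have not tried to remove that factor.

\appendix

\section{A preliminary result}\label{app:prelim}

\begin{lemma}\label{lem:blocks}
Consider a finite family of sums $S=\sum_{t=1}^n\xi_t$, where each $\xi_t$ is a centered function of $X_t$. Suppose that each sum comes with a number $k_S$ such that
\[
m_\beta\max_t|\xi_t|\le1,\qquad K_\rho\sum_t\E\xi_t^2\le k_S,
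\]
and that $\sum_Se^{-k_S}\le1/2$. Then, with probability at least $1-2\delta$, every sum in the family satisfies $S\le4k_S+2\log(1/\delta)$.
\end{lemma}

\begin{proof}
Cut $\{1,\dots,n\}$ into consecutive blocks of length $m=m_\beta$, the last possibly shorter. The block sums $A_j$ of a given $S$ are centered, satisfy $|A_j|\le1$, and obey
\[
\sum_j\E A_j^2\le\sum_{s,t}\rho(|s-t|)\,\frac{\E\xi_s^2+\E\xi_t^2}{2}\le K_\rho\sum_t\E\xi_t^2\le k_S.
\]
Let $U_1,\dots,U_q$ be the data in the odd blocks, $Q$ the product of their laws, and $S_{\rm odd}=\sum_{j\text{ odd}}A_j$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\E_Q\,e^{S_{\rm odd}}\le\prod_{j\text{ odd}}(1+\E A_j^2)\le e^{k_S}.
\]
Let $F$ be the event that $S_{\rm odd}>2k_S+\log(1/\delta)$ for some $S$. Markov's inequality and a union bound give $Q(F)\le\delta\sum_Se^{-k_S}\le\delta/2$.

By the definition of $\beta$, making $U_i$ independent of $(U_1,\dots,U_{i-1})$ changes their joint law by at most $\beta(m)$ in total variation. Doing so for $i=q,\dots,2$ shows that the law of $(U_1,\dots,U_q)$ is within
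\[
(q-1)\beta(m)\le\frac{n}{2m}\beta(m)\le\frac\delta2
\]
of $Q$. Hence $\mathbb P(F)\le\delta$. The same argument applies to the even blocks, if there are any. Outside the two exceptional events, add the bounds for the odd and even parts.
\end{proof}

\section{Proof of the main result}\label{app:proof}

For $u\in\mathbb R^n$ and bounded $f$, put $\G^uf=\sum_tu_t\big(\E f(X_t)-f(X_t)\big)$. This expression is bilinear in $(u,f)$, and $|\G^uf|\le2\|u\|_1\|f\|_\infty$. The definitions and~\eqref{eq:rate} give, for every $w\in\Wcal$,
\begin{equation}\label{eq:small}
0<\|w\|\le\min\{r_w,C_1\},\qquad
\epsilon_\Wcal\le\|w\|^2/64,\qquad
K\epsilon_\Wcal\le\|w\|/64.
\end{equation}

\paragraph{Step 1: Normalize.}
Let $V\subset\Wcal$ be an $\epsilon_\Wcal$-net of size $N_1(\epsilon_\Wcal,\Wcal)$. For $v\in V$, take a minimal sup-norm cover of $\Hcal_v(\epsilon_\Wcal)$ of radius $\epsilon_v$ and pick one member of the class from each ball. This gives a $2\epsilon_v$-net $\Ncal_v\subset\Hcal_v(\epsilon_\Wcal)$. The nets are finite by~\eqref{eq:rate}, and the definition of $K_v$ gives
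\[
\sum_{v\in V}|\Ncal_v|^2e^{-K_v}\le e^{-4}\le1/2.
\]
For $v\in V$ and $h,g\in\Ncal_v$, set
\[
f=\frac{L_h-L_g}{r_v+d(h,g)},\qquad S=\frac{K_v}{2r_v}\,\G^vf,\qquad k_S=K_v.
\]
By (A5) and (A2), $\|f\|_{L_2(\Pcal)}\le C_\Pcal$. By (A5) and (A3), $r_v\|f\|_\infty\le\min\{2,C_{v,\infty}(\epsilon_\Wcal)^{-1}r_v\}$. Since $\|v\|_\infty\le B_\Wcal\|v\|^2$ and $C_\Pcal\ge1$, condition~\eqref{eq:rate} shows that the summands $\xi_t$ of $S$ satisfy
\begin{align*}
m_\beta|\xi_t|&\le\frac{K_v\|v\|^2\,m_\beta B_\Wcal\min\{2,C_{v,\infty}(\epsilon_\Wcal)^{-1}r_v\}}{r_v^2}\le1,\\
K_\rho\sum_t\E\xi_t^2&\le\frac{K_v}{4}\cdot\frac{K_v\|v\|^2\,C_\Pcal^2K_\rho}{r_v^2}\le K_v.
\end{align*}
Thus Lemma~\ref{lem:blocks} applies. With probability at least $1-2\delta$,
\begin{equation}\label{eq:net}
\G^v(L_h-L_g)\le\tau r_v\big(r_v+d(h,g)\big)
\qquad\text{for all }v\in V\text{ and }h,g\in\Ncal_v.
\end{equation}
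The rest of the proof is deterministic and takes place on this event.

\paragraph{Step 2: Round.}
Let $w\in\Wcal$ and $h,g\in\Hcal_w$. Choose $v\in V$ with $\|v-w\|_1\le\epsilon_\Wcal$. Then $h,g\in\Hcal_v(\epsilon_\Wcal)$, so they are within $2\epsilon_v$ of some $h',g'\in\Ncal_v$ in sup-norm. Bilinearity, (A5), the Lipschitz property of $r$ and~\eqref{eq:small} give
\begin{gather*}
\big|\G^w(L_h-L_g)-\G^v(L_{h'}-L_{g'})\big|\le4\epsilon_\Wcal+8C_1\epsilon_v\le r_v^2,\\
d(h',g')\le d(h,g)+4\epsilon_v\le d(h,g)+r_v/8,\qquad
r_v\le r_w+K\epsilon_\Wcal\le\tfrac{65}{64}r_w.
\end{gather*}
Applying~\eqref{eq:net} to $(v,h',g')$ and using $\tau\ge8$, we obtain
\begin{equation}\label{eq:all}
\G^w(L_h-L_g)\le\tau r_v\big(\tfrac54r_v+d(h,g)\big)\le2\tau r_w\big(r_w+d(h,g)\big).
\end{equation}

\paragraph{Step 3: Divide.}
Let $w\in\Wcal$ and $g\in\Hcal_w$, and put $a=\Ecal_w(\hat h_w)^{1/2}$ and $b=\Ecal_w(g)^{1/2}$. By (A4), $d(\hat h_w,g)\le\|\hat h_w-g\|_{L_2(P_w)}\le a+b$. Since $R_n^w(\hat h_w)\le R_n^w(g)$, inequality~\eqref{eq:all} yields
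\[
a^2-b^2\le\G^w(L_{\hat h_w}-L_g)\le2\tau r_w(r_w+a+b).
\]
If $a>r_w$, the right side is at most $4\tau r_w(a+b)$, and dividing by $a+b$ gives $a\le b+4\tau r_w$. If $a\le r_w$, this bound is trivial. By (A1) and~\eqref{eq:approx}, the infimum of $b$ over $g$ is at most $C_L^{1/2}\Delta_w\le r_w/2$. This proves~\eqref{eq:risk}.

For~\eqref{eq:norm}, the triangle inequality, (A2) and (A4) give
\[
\|\hat h_w-h_w^*\|_{L_2(\Pcal)}
\le C_\Pcal\|\hat h_w-g\|_{L_2(P_w)}+\|g-h_w^*\|_\infty
\le C_\Pcal\big(a+2\|g-h_w^*\|_\infty\big).
\]
Take the infimum over $g$, and note that $a+2\Delta_w\le(4\tau+\tfrac32)r_w\le5\tau r_w$. If (A2) holds for the pair $(\hat h_w,h_w^*)$, the last display is also valid with $g=h_w^*$, which removes the term $2\Delta_w$. \qed

\end{document}
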